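# Limits of higher-moment improvements to the tensor power method for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

A spherical Gaussian mixture with linearly independent means is determined by its first three moments, and tensor methods turn this fact into an estimator. The known loss bounds for the estimator deteriorate as the means move apart, although separation ought to make estimation easier. The deterioration could come from the analysis, from the algorithm, or from the decision to keep only a few moments of the data. We determine how much of it that decision forces.

The estimator descends from Chang [1996] through Anandkumar et al. [2012, 2014] and Hsu and Kakade [2013]. We use the model of Brinda and Chang, which has $K\le d$ equally weighted components in $\mathbb R^d$ with a known common spherical covariance. Let $\lambda_1\ge\dots\ge\lambda_K$ be the leading eigenvalues of $\sum_k\mu_k\mu_k'$, where the $\mu_k$ are the means. Fix $K$, $d$, an order $m\ge3$ and a positive lower bound on $\lambda_K$, and suppose $\sqrt{\lambda_1}\le R$. We prove that, for large $R$ and sample sizes $n\ge CR^{2m}$, the smallest loss that any function of the first $m$ sample moments can guarantee with probability $3/4$ has order
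$$R^{\alpha(K,m)}/\sqrt n,$$
and we find the exponent for every $K\ge2$ and $m\ge3$.

The exponent equals 1 exactly when $m\le K$. In that range the tensor power method, with restarts and deflation, is optimal up to constants as soon as $n$ and $R$ exceed a constant. Further moments help very slowly: if $K\to\infty$ and $(\log m)/\sqrt K\to\xi$, then $\alpha(K,m)\to e^{-\xi^2}$.

Section 1 describes the tensor estimator and a refinement that uses higher moments. Section 2 bounds their loss and constructs mixtures that give matching lower bounds. Section 3 studies the exponent. The proofs follow Section 3.

## 1 Moment estimators for Gaussian mixtures

Let $X_1,\dots,X_n$ be independent draws from $\frac1K\sum_kN(\mu_k,I_d)$, where $2\le K\le d$. Any known variance reduces to this case by scaling. Let $\mu$ be the matrix with columns $\mu_k$, and put $\Psi:=\mu\mu'$ and $\Gamma:=\sum_k\mu_k^{\otimes3}$. For a fixed $\lambda_0>0$, the parameter set and the loss are
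$$\Theta_R:=\{\mu:\lambda_K\ge\lambda_0,\ \lambda_1\le R^2\},\qquad L(\hat\mu,\mu):=\min_\pi\max_k\|\hat\mu_{\pi(k)}-\mu_k\|,$$
with $\pi$ ranging over permutations.

Fix $m\ge3$. An *order-$m$ estimator* is any measurable, possibly randomized, function of the sample moments of order at most $m$. Let $L_m(n,R)$ be the infimum of the numbers $t$ for which some order-$m$ estimator has $\mathbb P_\mu\{L(\hat\mu,\mu)\le t\}\ge3/4$ throughout $\Theta_R$.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K,d,m,\lambda_0$. In statistical statements, $o(1)$ tends to zero as $n\to\infty$, uniformly in $R$ and $\mu$.

It helps to regard the moments as a linear functional on the space $\mathcal P_m$ of polynomials of degree at most $m$. With $\Delta$ denoting the Laplacian, define
$$\widehat M(f):=\frac Kn\sum_i(e^{-\Delta/2}f)(X_i).$$
The operator $e^{-\Delta/2}$ is a bijection of $\mathcal P_m$, so knowing $\widehat M$ is the same as knowing the moments. In terms of the orthonormal Hermite polynomials $H_\beta$,
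$$(e^{-\Delta/2}f)(\mu_k+z)=\sum_\beta\frac{\partial^\beta f(\mu_k)}{\sqrt{\beta!}}H_\beta(z).\tag{1}$$
Accordingly, set
$$[f]_\mu^2:=\sum_k\sum_{\beta\ne0}\frac{(\partial^\beta f(\mu_k))^2}{\beta!},\qquad\|f\|_\mu^2:=\sum_kf(\mu_k)^2+[f]_\mu^2.$$
By (1), $\widehat M(f)$ has mean $\sum_kf(\mu_k)$ and variance at most $K\|f\|_\mu^2/n$. Sum these variances over an orthonormal basis and apply Markov's inequality. With probability at least $7/8$,
$$\Big|\widehat M(f)-\sum_kf(\mu_k)\Big|\le\epsilon\|f\|_\mu\quad\text{for all }f\in\mathcal P_m,\qquad\epsilon:=\sqrt{8K\dim\mathcal P_m/n}.\tag{2}$$

The tensor estimator starts from $\widehat\Psi:=\widehat M(xx')$ and $\widehat\Gamma:=\widehat M(x^{\otimes3})$, with $\widehat M$ applied entrywise. Let $\widehat\Lambda$ and $\widehat Q$ hold the $K$ leading eigenvalues and eigenvectors of $\widehat\Psi$. If one of these eigenvalues is not positive, return zero. Otherwise apply $\widehat W:=\widehat\Lambda^{-1/2}\widehat Q'$ to all three sides of $\widehat\Gamma$ to get $\widehat G$. Run the power method with restarts and deflation on $\widehat G$, using $\lceil\log n\rceil$ iterations per start, to get unit vectors $\hat u_1,\dots,\hat u_K$.

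We need the following case of [Anandkumar et al., 2014, Thm 5.1], in which $c_0,C_0$ are universal. Suppose a symmetric tensor is within $\eta\le c_0/K$ in operator norm of $\sum_ko_k^{\otimes3}$, for an orthonormal basis $\{o_k\}$ of $\mathbb R^K$. Use a suitable number of restarts depending only on $K$, and at least $C_0(\log K+\log\log(1/\eta))$ iterations. Then, with probability at least $7/8$, every $\|\hat u_k-o_k\|\le8\eta$ after relabeling.

With $\hat w_k:=\widehat W'\hat u_k$, the tensor estimates are
$$\hat\mu_k:=\widehat Q\widehat\Lambda^{1/2}\hat u_k=\widehat\Psi\hat w_k=\widehat M\big((\hat w_k'x)\,x\big).$$
The last expression explains the effect of scale. The weight $\hat w_k'\mu_j$ of a wrong component is only guaranteed to be $O(n^{-1/2})$, so a component at distance $R$ can contribute $R/\sqrt n$. Higher moments allow a polynomial window that suppresses distant components.

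Suppose we have current estimates $\nu_1,\dots,\nu_K$, a radius $\rho\ge1$ and a tolerance $B\ge8m$. For each $k$, list the estimates farther than $B\rho$ from $\nu_k$ as $z_2,\dots,z_\ell$, in order of increasing distance, and write $\|z_j-\nu_k\|=\rho B^{\tilde s_j}$. Starting from $e_1=\tilde s_1=1$, define
$$e_j:=\Big\lceil\sum_{l<j}e_l\Big(1-\frac{\tilde s_l}{\tilde s_j}\Big)\Big\rceil,\qquad\omega_k(x):=\prod_{j=2}^\ell\Big(1-\frac{(x-\nu_k)'(z_j-\nu_k)}{\|z_j-\nu_k\|^2}\Big)^{e_j}.\tag{3}$$
An empty product is 1. Update all the estimates simultaneously by
$$\nu_k\leftarrow\nu_k+\widehat M\big((\hat w_k'x)\,\omega_k(x)\,(x-\nu_k)\big).\tag{4}$$

The *refined estimator* starts at the tensor estimates and performs $\lceil\log_2R\rceil+\lceil\log_2n\rceil$ rounds of (4). Round $i=0,1,\dots$ uses $\rho_i:=2^{-i}R\vee1$ and $B:=8m(4R)^\alpha$, with $\alpha$ defined in (7) below. The procedure halts if a window has degree above $m-2$, so it is an order-$m$ estimator.

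## 2 Statistical loss of moment estimators

[Hsu and Kakade, 2013, Thm 3] bounds the error by a small multiple of $\sqrt{\lambda_1}$, for a sample size polynomial in $\lambda_1/\lambda_K$ and other parameters. [Brinda and Chang, Lem 2.4] states an explicit bound that grows with $\lambda_1$, the entries of $\Gamma$ and the reciprocal of an eigengap.[1] Neither work gives a lower bound. Wu and Yang [2020] and Doss et al. [2023] obtain minimax rates from $2K-1$ moments when the means are bounded. Their lower bounds apply to all estimators, and so do not measure what is lost by keeping only moments.

[1] That lemma needs a restriction on the fixed point. With exact moments its bound is zero, yet the normalized sum of two whitened means is also fixed by the iteration. We do not use the lemma.

Several of our tools have precedents. Interpolating polynomials serve as test functions for mixtures in Wu and Yang [2020] and Nguyen et al. [2026]. The greedy placement of zeros in (3) is in the spirit of Leja [1957]. Lemma 2.5 is a finite-sample counterpart of the optimal variance formula for the generalized method of moments [Hansen, 1982].

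We begin with a bound for the tensor estimator that needs no eigengap, and whose required sample size does not depend on $\lambda_1$.

**Lemma 2.1.** *If $\lambda_K\ge\lambda_0$ and $n\ge C$, then with probability at least $3/4$, (2) holds and, after relabeling, all $j,k$ satisfy*
$$\|\hat w_k\|\le C,\qquad|\hat w_k'\mu_j-\mathbb I_{j=k}|\le C\epsilon,\qquad\|\hat\mu_k-\mu_k\|\le C\sqrt{\lambda_1/n}.$$

The gain from higher moments is governed by an integer optimization. Call a sequence of integers $1=e_1\le e_2\le\dots\le e_\ell$ a *chain* if $e_j\le e_1+\dots+e_{j-1}$ for every $j\ge2$. Put $T_j:=1+e_1+\dots+e_j$, with $T_0:=1$. The *scales* of the chain are
$$s_1:=1,\qquad s_j:=\frac{\sum_{l<j}e_ls_l}{T_{j-1}-e_j}\quad(j\ge2).\tag{5}$$
Rearranging gives
$$\sum_{l\le j}e_ls_l=T_{j-1}s_j\quad(j\ge1),\qquad\frac{s_{j-1}}{s_j}=1-\frac{e_j-e_{j-1}}{T_{j-2}}\quad(j\ge2).\tag{6}$$
In particular $1=s_1=s_2\le s_3\le\cdots$. Define
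$$\alpha=\alpha(K,m):=\max\frac1{s_K}=\max\prod_{j=3}^K\Big(1-\frac{e_j-e_{j-1}}{1+e_1+\dots+e_{j-2}}\Big),\tag{7}$$
where the maximum is over chains of length $K$ with sum at least $m$. If there is no such chain, $\alpha:=0$.

**Lemma 2.2.** *Suppose $(\|\nu_j-\nu_k\|/\rho)^\alpha\le B$ for all $j$; this is no restriction when $\alpha=0$. Then $\omega_k$ has degree at most $m-2$, and $|\omega_k(x)-1|\le1/4$ whenever $\|x-\nu_k\|\le\rho$. Moreover, $\|x-\nu_k\|\,|\omega_k(x)|\le CB\rho$ whenever $x$ is within $\rho$ of some $\nu_j$.*

These properties make the update (4) contract the error.

**Lemma 2.3.** *If $R\ge1$, $\mu\in\Theta_R$ and $n\ge CR^{2\alpha}$, then the refined estimator has loss at most $CR^\alpha/\sqrt n$ on the event of Lemma 2.1.*

For the lower bounds we place the means near a line. Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and put $\gamma:=(2+\sqrt K)\sqrt{\lambda_0}$. Fix orthogonal vectors $y_1,\dots,y_{K-1}$ of length $\gamma$, and let $y_K:=0$. A *needle* is a mixture with means $\mu_j=(t_j,y_j)$. It belongs to $\Theta_R$ whenever
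$$0<t_j\le t_K\ \text{ for all }j,\qquad\gamma\le t_K\le R/\sqrt{2K}.\tag{8}$$
Indeed, $\lambda_1\le\sum_j\|\mu_j\|^2\le2Kt_K^2$. If $\|\sum_ja_j\mu_j\|\le1$, the $y$-coordinates give $\|(a_1,\dots,a_{K-1})\|\le1/\gamma$. The $t$-coordinate then gives $|a_K|\le(1+\sqrt K)/\gamma$. Thus $\|a\|\le\lambda_0^{-1/2}$, which means $\lambda_K\ge\lambda_0$.

If a needle is spaced according to a chain's scales, one motion of its first two means has little effect on any polynomial.

**Lemma 2.4.** *Take a chain of length $K$ with sum at least $m$. Let $A\ge4$, and let $\mu$ be the needle with $t_j=jA^{s_j}$. There is a unit vector $(v_1,v_2)$ such that*
$$|v_1\partial_tf(\mu_1)+v_2\partial_tf(\mu_2)|\le C\|f\|_\mu/A\quad\text{for all }f\in\mathcal P_m.$$

The sample moments cannot reliably detect such a motion.

**Lemma 2.5.** *Let $R\ge1$, $n\ge R^{2m}$, $\mu\in\Theta_R$ and $0<\kappa\le1$. Suppose $h_1,\dots,h_K\in\mathbb R^d$ have norms at most $R$, and $|\sum_jh_j'\nabla f(\mu_j)|\le\kappa\|f\|_\mu$ for all $f\in\mathcal P_m$. Then the laws of $\widehat M$ under the means $\mu_j$ and under the means $\mu_j+h_j/\sqrt n$ are within $C\kappa+CR^m/\sqrt n+o(1)$ in total variation.*

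Together these lemmas yield the main result.

**Theorem 2.6.** *Fix $2\le K\le d$, $m\ge3$ and $\lambda_0>0$. For all $R\ge C$ and $n\ge CR^{2m}$,*
$$c\,\frac{R^{\alpha(K,m)}}{\sqrt n}\le L_m(n,R)\le C\,\frac{R^{\alpha(K,m)}}{\sqrt n}.$$
*The refined estimator attains the upper bound whenever $n\ge CR^{2\alpha(K,m)}$.*

For $m\le K$, a separate argument removes every relation between $n$ and $R$.

**Theorem 2.7.** *Fix $3\le m\le K\le d$ and $\lambda_0>0$. For all $R\ge C$ and $n\ge C$,*
$$cR/\sqrt n\le L_m(n,R)\le CR/\sqrt n,$$
*and the tensor estimator attains the upper bound.*

Thus, for $K\ge3$, no use of $\widehat\Psi$ and $\widehat\Gamma$ can improve the worst-case order $\sqrt{\lambda_1/n}$ in Lemma 2.1. The hard mixtures are easy for a statistician who keeps the sample. Their means are at least $cR^\alpha$ apart, so clustering and averaging has loss $O(n^{-1/2})$ when $\log n$ is small compared with $R^{2\alpha}$.

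We have not tracked how the constants depend on $K,d,m,\lambda_0$. For $m>K$, we do not claim a matching lower bound when $n<CR^{2m}$.

## 3 Behavior of the exponent

The product in (7) equals 1 only for the chain of ones, so $\alpha=1$ exactly when $m\le K$. The chain with the largest sum is $1,1,2,4,\dots$, so $\alpha=0$ exactly when $m>2^{K-1}$. Enumerating chains gives the following values.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 12 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $K=3$ | 1 | 1/2 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $K=4$ | 1 | 1 | 2/3 | 1/2 | 1/3 | 1/6 | 0 | 0 | 0 | 0 | 0 |
| $K=5$ | 1 | 1 | 1 | 3/4 | 2/3 | 1/2 | 2/5 | 1/3 | 1/5 | 1/30 | 0 |

For large $K$, almost all of the decline occurs far from both endpoints.

**Theorem 3.1.** *If $K\to\infty$ and $(\log m)/\sqrt K\to\xi\in[0,\infty)$, then $\alpha(K,m)\to e^{-\xi^2}$.*

Moments of any order polynomial in $K$ therefore leave the exponent tending to 1. Halving it takes order $\exp\big((1+o(1))\sqrt{K\log2}\big)$ as $K\to\infty$. These statements concern the exponent alone, since the constants in Theorem 2.6 vary with $K$ and $m$.

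## Proofs

Two general lemmas reduce the lower bounds to comparisons of Gaussians. Let $N=(N_1,\dots,N_K)$ count the observations from each component. Call a count vector *balanced* if it sums to $n$ and every entry is within $n^{2/3}$ of $n/K$. Let $\mathcal G(\mu,N)$ be the law of the functional
$$f\mapsto\frac Kn\sum_j\Big(N_jf(\mu_j)+\sqrt{N_j}\sum_{\beta\ne0}\frac{\partial^\beta f(\mu_j)}{\sqrt{\beta!}}\zeta_{j,\beta}\Big)$$
on $\mathcal P_m$, where the $\zeta_{j,\beta}$ are independent standard normals.

**Lemma 3.2.** *Uniformly in $\mu$, the law of $\widehat M$ is within $o(1)$ in total variation of the mixture $\mathbb E\,\mathcal G(\mu,N)$.*

*Proof.* We use Prohorov's theorem, as stated in [Bally and Caramellino, 2016, Thm 2.2]. Normalized sums of independent copies of a centered vector with identity covariance converge to the standard normal in total variation, provided some finite sum has a nonzero absolutely continuous component.

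Apply this to $H(Z):=(H_\beta(Z))_{1\le|\beta|\le m}$, with $Z$ standard normal. No nontrivial combination of these polynomials is constant. The columns of the Jacobian of $H$ therefore span the whole space as the argument varies. Hence, for some $r$, the map $(z_1,\dots,z_r)\mapsto\sum_iH(z_i)$ is a submersion on a nonempty open set, which supplies the absolutely continuous component.

Given the labels, (1) expresses $\widehat M$ as a function of $K$ independent normalized sums of copies of $H(Z)$. Their laws do not involve $\mu$. Replacing them by standard normals gives $\mathcal G(\mu,N)$, at a cost of $o(1)$ when $N$ is balanced. Balance has probability $1-o(1)$. □

**Lemma 3.3.** *(a) If the integer vector $a$ sums to zero, the laws of $N$ and $N+a$ are within $C\|a\|/\sqrt n$ in total variation.*

*(b) Let $N,N^*$ be balanced. Suppose every $f\in\mathcal P_m$ with $f(\mu_1)=0$ and $[f]_\mu=1$ satisfies*
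$$\Big|\sum_jN_j^*f(\mu_j^*)-\sum_jN_jf(\mu_j)\Big|\le\eta\sqrt n,\qquad\max_{j,\,\beta\ne0}|\partial^\beta f(\mu_j^*)-\partial^\beta f(\mu_j)|\le\eta.$$
*Then $\mathcal G(\mu,N)$ and $\mathcal G(\mu^*,N^*)$ are within $C\eta+o(1)$ in total variation.*

*Proof.* (a) By the triangle inequality, it suffices to move one count between two cells. Given their total $u$, one cell is Binomial$(u,1/2)$. The distance of this law from its unit shift is its largest mass, which is at most $(u+1)^{-1/2}$. The expectation of that bound is at most $C/\sqrt n$.

(b) We may assume $\eta$ is small. Both functionals send the constant 1 to $K$, so it suffices to compare them on the polynomials vanishing at $\mu_1$, where $[\cdot]_\mu$ is a norm. In every direction, their variances have ratio $1+O(\eta)+o(1)$, and their means differ by $O(\eta)$ standard deviations. The formula for Gaussian relative entropy and Pinsker's inequality give the claim. □

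*Proof of Lemma 2.1.* Assume (2), and put $|v|_*^2:=v'\Psi v+\|v\|^2$. At every $\mu_j$, the function $v'x$ has value and gradient bounded by $|v|_*$. Applying (2) to products of linear functions gives
$$|v_1'(\widehat\Psi-\Psi)v_2|\le C\epsilon|v_1|_*|v_2|_*,\qquad|(\widehat\Gamma-\Gamma)(v_1,v_2,v_3)|\le C\epsilon|v_1|_*|v_2|_*|v_3|_*.\tag{9}$$
A unit vector $v$ in the span of the means has $v'\widehat\Psi v\ge(1-C\epsilon)\lambda_0-C\epsilon\ge\lambda_0/2$. So the $K$th eigenvalue of $\widehat\Psi$ is at least $\lambda_0/2$, and $\|\widehat W\|\le C$.

Next let $v=\widehat W'u$ with $\|u\|=1$. Then $v'\widehat\Psi v=1$, so $|v|_*^2\le C+C\epsilon|v|_*^2$, and hence $|v|_*\le C$. By (9),
$$\|(\widehat W\mu)(\widehat W\mu)'-I_K\|\le C\epsilon,\qquad\Big\|\widehat G-\sum_k(\widehat W\mu_k)^{\otimes3}\Big\|\le C\epsilon.$$
Thus $\widehat W\mu$ is within $C\epsilon$ of an orthogonal matrix $(o_1,\dots,o_K)$, and $\widehat G$ is within $C\epsilon$ of $\sum_ko_k^{\otimes3}$. With conditional probability at least $7/8$, the power method returns $\hat u_k=o_k+O(\epsilon)$. This proves the first two bounds.

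For the third, (9) gives $\|(\widehat\Psi-\Psi)\hat w_k\|\le C\epsilon\sqrt{1+\lambda_1}$. Also $\Psi\hat w_k=\sum_j(\hat w_k'\mu_j)\mu_j$ is within $C\epsilon\sqrt{\lambda_1}$ of $\mu_k$. Finally, $1+\lambda_1\le C\lambda_1$ because $\lambda_1\ge\lambda_0$. □

*Proof of Lemma 2.2.* Since $1=\tilde s_1<\tilde s_2\le\tilde s_3\le\cdots$, the sum inside the ceiling in (3) is positive, is nondecreasing in $j$, and is at most $\sum_{l<j}e_l$. Hence $e_1,\dots,e_\ell$ is a chain.

That sum also exceeds $e_j-1$, which says $(T_{j-1}-e_j)\tilde s_j>\sum_{l<j}e_l\tilde s_l$. Comparison with (5) and induction give $\tilde s_j>s_j$ for $j\ge2$.

Suppose the chain has sum at least $m$. Extend it to length $K$ by repeating its last term, so that $s_K=s_\ell$ by (6). Then $\alpha\ge1/s_\ell>1/\tilde s_\ell$. This contradicts the hypothesis, which gives $\alpha\tilde s_\ell\le1$. Therefore $\deg\omega_k=\sum_{j\ge2}e_j\le m-2$.

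Within $\rho$ of $\nu_k$, each affine factor of $\omega_k$ is within $1/(8m)$ of 1. So $|\omega_k-1|\le e^{1/8}-1<1/4$ there.

Within $\rho$ of an estimate that is not among the $z_j$, we have $\|x-\nu_k\|\le2B\rho$, and every factor is at most 3 in absolute value.

It remains to take $x$ within $\rho$ of some $z_j$. Then $\|x-\nu_k\|\le2\rho B^{\tilde s_j}$. The factor belonging to $z_j$ is at most $B^{-\tilde s_j}$ in absolute value, and the one belonging to $z_l$ is at most $3(1\vee B^{\tilde s_j-\tilde s_l})$. Hence $\|x-\nu_k\|\,|\omega_k(x)|\le C\rho B^p$, where
$$p=1+\sum_{l<j}e_l(\tilde s_j-\tilde s_l)-e_j\tilde s_j.$$
By (3), $p\le1$. □

*Proof of Lemma 2.3.* Let $\delta_i:=\max_k\|\nu_k-\mu_k\|$ at the start of round $i$. Lemma 2.1 gives $\delta_0\le R=\rho_0$. Suppose $\delta_i\le\rho_i$. The estimates are then within $4R$ of each other, so Lemma 2.2 applies.

For a unit vector $\theta$, put $g(x):=\omega_k(x)\,\theta'(x-\nu_k)$. Each $\mu_j$ lies in a ball of radius $\rho_i\ge1$ on which $|g|\le CB\rho_i$. Rescale this ball to the unit ball and use the equivalence of norms on $\mathcal P_m$. It follows that every derivative of $g$ at $\mu_j$ is $O(B\rho_i)$. By Lemma 2.1, $\|(\hat w_k'x)g\|_\mu\le CB\rho_i$, and (2) yields
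$$\widehat M\big((\hat w_k'x)g\big)=g(\mu_k)+O(\epsilon B\rho_i).$$
The new error in direction $\theta$ is therefore $(1-\omega_k(\mu_k))\,\theta'(\nu_k-\mu_k)+O(\epsilon B\rho_i)$, so
$$\delta_{i+1}\le\delta_i/4+C\epsilon B\rho_i.$$
The condition on $n$ makes $C\epsilon B\le1/4$. Thus $\delta_{i+1}\le\rho_i/2\le\rho_{i+1}$, and the induction continues. The last $\lceil\log_2n\rceil$ rounds have radius 1, so the final error is at most $n^{-2}+2C\epsilon B$. □

*Proof of Lemma 2.4.* For univariate polynomials of degree at most $m$, define the Euclidean norm $|g|_\circ^2:=\sum_j\sum_{a\ge0}g^{(a)}(t_j)^2$. We first show that
$$|g'(t_1)|+|g'(t_2)|\le C|g|_\circ/A\quad\text{whenever }\deg g\le m-1,\tag{10}$$
where a prime on a univariate polynomial denotes its derivative.

Let $\Omega(z):=\prod_j(z-t_j)^{e_j}$, whose degree exceeds that of $g$. Take a complex $t$ with $|t|=5A/2$. Recall that $t_1=A$, $t_2=2A$ and $t_j\ge3A^{s_j}$ for $j\ge3$. The closed unit discs about the $t_j$ are disjoint and do not contain $t$. The residues of $g(z)/(\Omega(z)(t-z))$ sum to zero, which gives Hermite's formula
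$$g(t)=\sum_j\frac1{2\pi\mathrm i}\oint_{|z-t_j|=1}\frac{\Omega(t)\,g(z)}{\Omega(z)\,(t-z)}\,dz.$$
On the $j$th circle, $|g(z)|\le C|g|_\circ$ and $|t-z|\asymp A^{s_j}$. Also $|z-t_l|\asymp A^{s_j\vee s_l}$ for $l\ne j$, and $|t-t_l|\asymp A^{s_l}$ for all $l$. The integrand is therefore at most $C|g|_\circ A^p$, with
$$p=\sum_{l\le j}e_ls_l-T_{j-1}s_j.$$
By (6), $p=0$. So $|g|\le C|g|_\circ$ on the circle $|t|=5A/2$, and Cauchy's estimate gives (10).

Let $g_*$ have degree $m$ and be orthogonal, for $|\cdot|_\circ$, to all polynomials of lower degree. Choose a unit vector with $v_1g_*'(t_1)+v_2g_*'(t_2)=0$.

Write $f(t,y)=\sum_\beta f_\beta(t)y^\beta$. Because $\|y_j\|\le\gamma$, Taylor expansion about each $\mu_j$ gives $|f_\beta|_\circ\le C\|f\|_\mu$. For $\beta\ne0$, (10) applies to $f_\beta$. For $\beta=0$, write $f_0=g+ag_*$, where $\deg g\le m-1$ and $|g|_\circ\le|f_0|_\circ$. The term $ag_*$ contributes nothing, and (10) applies to $g$. Summing the contributions proves the lemma. □

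*Proof of Lemma 2.5.* Put $\mu_j^*:=\mu_j+h_j/\sqrt n$, and note that $R\le n^{1/6}$. The functional $f\mapsto\sum_jh_j'\nabla f(\mu_j)$ is the inner product with some $q\in\mathcal P_m$ having $\|q\|_\mu\le\kappa$. Separating values from derivatives gives
$$\Big|\sum_jh_j'\nabla f(\mu_j)-\sum_jq(\mu_j)f(\mu_j)\Big|\le\kappa[f]_\mu.\tag{11}$$
Taking $f=1$ shows that $\sum_jq(\mu_j)=0$. We can therefore choose integers $a_j=-\sqrt n\,q(\mu_j)/K+O(1)$ that sum to zero. Put $N^*:=N+a$. Its law is within $C\kappa+o(1)$ of that of $N$, by Lemma 3.3(a). Both vectors are balanced with probability $1-o(1)$.

Suppose they are, and let $f(\mu_1)=0$ and $[f]_\mu=1$. Taylor expansion gives $|f(\mu_j)|\le CR^m$ and
$$f(\mu_j^*)=f(\mu_j)+h_j'\nabla f(\mu_j)/\sqrt n+O(R^2/n).$$
Consequently,
$$\sum_jN_j^*f(\mu_j^*)-\sum_jN_jf(\mu_j)=\sum_ja_jf(\mu_j)+\frac{\sqrt n}K\sum_jh_j'\nabla f(\mu_j)+O(Rn^{1/6}+R^2).$$
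By (11) and the choice of $a$, the absolute value is at most $\kappa\sqrt n+CR^m+Cn^{1/3}$. Each derivative of positive order changes by $O(R/\sqrt n)$ between $\mu_j$ and $\mu_j^*$.

Lemma 3.3(b) now puts $\mathcal G(\mu,N)$ within $C\kappa+CR^m/\sqrt n+o(1)$ of $\mathcal G(\mu^*,N^*)$. Average over $N$, replace the law of $N^*$ by that of $N$, and apply Lemma 3.2 to both mixtures. □

*Proof of Theorem 2.6.* The upper bound is Lemma 2.3. For the lower bound, put $A_0:=R/(4K^2)$.

Suppose first that $\alpha>0$, which forces $K\ge3$. Take a chain attaining (7), and apply Lemma 2.4 with $A:=A_0^\alpha$. The resulting needle has $t_K=KA_0$. Let $h_j:=(c\kappa Av_j,0)$ for $j=1,2$, and let the other $h_j$ be zero. For small $c$, the hypothesis of Lemma 2.5 holds.

If $\alpha=0$, take the needle with $t_j=jA_0$, let $h_1:=(\kappa,0)$, and let the other $h_j$ be zero. The hypothesis then holds by the definition of $\|f\|_\mu$.

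In either case, both $\mu$ and $\mu^*=\mu+h/\sqrt n$ satisfy (8) for large $R$. The displacement is small compared with the spacing of the means, so $L(\mu^*,\mu)\ge c\kappa R^\alpha/\sqrt n$. Fix a small $\kappa$. For $n\ge CR^{2m}$, Lemma 2.5 puts the two laws of $\widehat M$ at total variation distance less than $1/2$. No order-$m$ estimator can then have loss below $L(\mu^*,\mu)/2$ with probability $3/4$ under both. □

*Proof of Theorem 2.7.* The upper bound is Lemma 2.1. Extra moments can only help, so for the lower bound we take $m=K$. Put $A:=R/(4K^2)$. For $\tau\in\mathbb R^K$ with every $|\tau_j-j|\le1/4$, let $\mu(\tau)$ be the needle with $t_j=A\tau_j$. It satisfies (8).

We will change the counts and the positions together, keeping $K$ power sums fixed. Consider the equations
$$\sum_jw_j\tau_j^a=\sum_j\theta_j^a,\qquad a=1,\dots,K.\tag{12}$$
At $w=(1,\dots,1)$ and $\tau=\theta=(1,\dots,K)$, the Jacobian in $\tau$ is a row-scaled Vandermonde matrix, and so is invertible. The implicit function theorem gives a smooth local solution $\tau=F(\theta,w)$, which equals $\theta$ when $w=(1,\dots,1)$.

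Let $\theta$ be uniform on a sufficiently small fixed cube about $(1,\dots,K)$, independently of $N$. As $w\to(1,\dots,1)$, the map $F(\cdot,w)$ tends to the identity in $C^1$. By change of variables, the law of $F(\theta,w)$ tends to that of $\theta$ in total variation.

For a small fixed $\kappa$, put $b:=\lceil\kappa\sqrt n\rceil$ and $N^*:=N+(b,-b,0,\dots,0)$. Suppose some estimator has loss below $Ab/(4n)$ with probability at least $3/4$ throughout $\Theta_R$. Let $\psi(\tau,N)$ be its probability of achieving that loss for $\mu(\tau)$ when its input has law $\mathcal G(\mu(\tau),N)$. Define
$$\phi(N):=\mathbb E_\theta\,\psi\big(F(\theta,KN/n),N\big)$$
for balanced $N$, and $\phi(N):=0$ otherwise. Lemma 3.2 and the preceding paragraph give $\mathbb E\phi(N)\ge3/4-o(1)$. By Lemma 3.3(a),
$$\mathbb E[\phi(N)+\phi(N^*)]\ge3/2-C\kappa-o(1).\tag{13}$$

Now fix $\theta$ and balanced $N,N^*$. Put $\tau:=F(\theta,KN/n)$ and $\tau^*:=F(\theta,KN^*/n)$, and call the corresponding needles $\mu$ and $\mu^*$. Smoothness gives $\|\tau^*-\tau\|\le Cb/n$. The case $a=1$ of (12) gives
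$$\sum_jN_j^*(\tau_j^*-\tau_j)=b(\tau_2-\tau_1)\ge b/2.$$
Hence $L(\mu^*,\mu)\ge Ab/(2n)$, and no output succeeds for both needles.

To compare the two Gaussian laws, let $[f]_\mu=1$. For $\beta\ne0$ and $\|y\|\le\gamma$, the polynomial $u\mapsto\partial^\beta f(Au,y)$ has degree at most $K-1$. Taylor expansion in $y$ bounds it by $C$ at $\tau_1,\dots,\tau_K$. By Lagrange interpolation, its coefficients are $O(1)$, uniformly in $A$.

This has two consequences. First, each derivative of $f$ of positive order changes by $O(b/n)$ between $\mu_j$ and $\mu_j^*$. Second, $f(Au,y_j)=f(Au,0)+r_j(u)$, where $r_j$ has coefficients $O(1)$. The contribution of $f(Au,0)$ to the difference of means vanishes, by (12) and $\sum_jN_j=\sum_jN_j^*$. What remains is
$$\sum_j\big(N_j^*r_j(\tau_j^*)-N_jr_j(\tau_j)\big)=O(b).$$
By Lemma 3.3(b), $\psi(\tau,N)+\psi(\tau^*,N^*)\le1+C\kappa+o(1)$. Averaging contradicts (13) when $\kappa$ is small and $n\ge C$. Therefore $L_m(n,R)\ge Ab/(4n)\ge cR/\sqrt n$. □

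*Proof of Theorem 3.1.* In this proof $o(1)$ refers to $K\to\infty$. For a chain, put $r_j:=e_j/T_{j-1}$. Then $r_1=1$, $0<r_j<1$ for $j\ge2$, and $T_j=(1+r_j)T_{j-1}$. By (6), $s_{j-1}/s_j=(1+r_{j-1})(1-r_j)$. So for $1\le J<K$,
$$\frac{s_J}{s_K}=\frac{1+r_J}{1+r_K}\prod_{j>J}(1-r_j^2).\tag{14}$$
Since $s_J\ge1$, it follows that
$$1/s_K\le\exp\Big(r_J-\sum_{j>J}r_j^2\Big).\tag{15}$$

For the upper limit, it suffices to consider a subsequence on which $\alpha$ is bounded away from zero. Take optimal chains. By (15) with $J=1$, the sum $\sum_jr_j^2$ is bounded. Hence some $J\le K^{1/4}$ has $r_J=o(1)$. Since $T_J\le2^J$ and $T_K>m$,
$$\sum_{j>J}r_j\ge\log(T_K/T_J)\ge\log m-K^{1/4}.$$
The Cauchy–Schwarz inequality gives $\sum_{j>J}r_j^2\ge\xi^2-o(1)$. By (15), $\limsup\alpha\le e^{-\xi^2}$.

For the lower limit, fix $\xi_1>\xi$, put $r:=\xi_1/\sqrt K$, and define $e_j:=\lceil rT_{j-1}\rceil$ recursively. This is a chain once $r\le1/2$. Its sum is at least $m$ for large $K$, because $T_K\ge(1+r)^K>m$.

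With $J:=\lfloor1/r\rfloor$, the first $J$ terms are ones, so $s_J=1$. For $j>J$ we have $r_j\le r+1/j\le2r$, and therefore $\sum_{j>J}r_j^2\le(\xi_1+J^{-1/2})^2$. Now (14) gives $\alpha\ge\exp(-\xi_1^2-o(1))$. Let $\xi_1$ decrease to $\xi$. □

## References

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *Conference on Learning Theory*, 2012.

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22(4), 2016. arXiv:1407.0896.

W. D. Brinda and J. T. Chang. Performance of the tensor power method for Gaussian mixtures. Manuscript.

J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137(1):51–73, 1996.

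N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1), 2023. arXiv:2002.05818.

L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50(4):1029–1054, 1982.

D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, pages 11–20, 2013.

F. Leja. Sur certaines suites liées aux ensembles plans et leur application à la représentation conforme. *Annales Polonici Mathematici*, 4:8–13, 1957.

H. Nguyen, D. Le, A. Rinaldo, and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020.
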